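# Optimal State-Based Confidence Bounds for Data-Driven Stochastic Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the shortest confidence intervals for an $N$-step safety probability that can be obtained from one-step transitions observed at non-adaptively chosen sites. We assume that conditional expectations lie, up to additive constants, in a known ball of a reproducing kernel Hilbert space with a smooth stationary kernel. When the target set contains the safe set, we determine the minimax length for every choice of sites, every $N\ge2$ and every confidence level of at least $7/8$. The upper and lower bounds differ by a factor that depends only on the kernel and the radius of the ball. The length is $N$ times the largest value, over the safe set, of a computable state-based quantity, capped at one. For Gaussian and sufficiently smooth Matérn kernels, with sites spread over a neighborhood of a safe set of positive volume, the number of transitions needed for a fixed accuracy has order $N^{3/2}$ in one dimension and $N^2/\log N$ in two. It is superquadratic in higher dimensions, whereas order $N$ suffices on a finite state space.

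## 1 Introduction

A safety probability estimated from data is useful only if its error can be certified. Thorpe, Ortiz and Oishi [1] estimate such probabilities by inserting a kernel regression into the reachability recursion. They propose a state-dependent one-step bound $B(x)$ and, for a horizon of $N$ steps, the bound $NB(x_0)$. This raises two questions: how should a certificate depend on where the data lie, and is the factor $N$ necessary? *We answer both through a lower bound for all confidence procedures and a procedure that attains it.*

The closest sharp results come from policy evaluation. On a finite state space, the law of total variance reduces $N$ to $\sqrt N$ [2]. Ren et al. [3] obtain the error $\sqrt{N/M}$ from $M$ transitions, up to logarithms and a coverage constant, for finite models and for linear models with anchor points. Duan and Wang [4] treat general linear models, and Min et al. [5] improve their bounds by variance weighting. Both require a minimum sample size and have lower-order terms. Duan, Wang and Wainwright [6] give optimal kernel rates for discounted problems, with sampling and error both taken under the stationary distribution. For a single step, optimal estimation of a linear functional is governed by a modulus of continuity [7], and Mou et al. [8] establish a version for kernel classes with unequal noise variances. To our knowledge, matching bounds for arbitrary sites, horizons and confidence levels were not known.

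Our main contribution is such a pair of bounds (Theorem 3), under Assumptions 1 and 2 below. They are expressed through a kernel regression in which observation $i$ is regularized, at the query $x$, by

$$\frac1N+\min\{1,|x_i-x|^2\}.$$

The reason is as follows. A system may return to $x^*$ at every step unless it fails, with failure probability about $\theta+|x-x^*|^2$ and $\theta\approx1/N$. Uniform sites then carry information of order $M\int_{|w|\le1}(1/N+|w|^2)^{-1}dw$ about $\theta$. This integral has order $\sqrt N$ in dimension one and $\log N$ in dimension two, and is bounded thereafter.

The improvement available on finite state spaces is therefore partly or wholly lost. In the continuous setting of Section 4, the following numbers of transitions are necessary and sufficient, in order of magnitude, for a fixed small length and a fixed confidence level.

| Kernel | $d=1$ | $d=2$ | $d\ge3$ |
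|---|---|---|---|
| Gaussian | $N^{3/2}$ | $N^2/\log N$ | $N^2(\log N/\log\log N)^{d-2}$ |
| Matérn, $\nu>2$ | $N^{3/2}$ | $N^2/\log N$ | $N^{2+(d-2)/\nu}$ |

The special role of smoothness two near the zeros of a nonnegative function is known in nonparametric estimation [9, 10]. Chains that leak with probability about $1/N$ are standard in lower bounds [2]. We combine these ideas and show that the resulting obstruction is the only one.

Section 2 sets up the problem, and Section 3 proves the bounds. Section 4 evaluates them for specific kernels. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We write $Qf(z)=\int f(y)\,Q(dy\mid z)$ and $\operatorname{Var}_zf=Qf^2(z)-(Qf(z))^2$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

### 2.1 System Model & Confidence Intervals

Let $\mathcal X\subseteq\mathbb R^n$ be Borel, and let $\zeta:\mathcal X\to\mathbb R^d$ be a known Borel map. The state evolves by $x_{t+1}\sim Q(\cdot\mid\zeta(x_t))$, where $Q$ is an unknown stochastic kernel from $\mathbb R^d$ to $\mathcal X$. The choice $\zeta(x)=(x,\pi(x))$ describes a controlled system under a policy $\pi$, and $\zeta(x)=x$ describes a closed loop.

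The safe set $\mathcal K$ and target set $\mathcal T$ are Borel, with $\mathcal K\cap\mathcal T\neq\emptyset$ and $\mathcal K\cup\mathcal T\ne\mathcal X$. Fix $x_0\in\mathcal K$ and $N\ge2$. The safety probability is $r_Q=V_0(x_0)$, where

$$V_N=\mathbf 1_{\mathcal T},\qquad V_t(x)=\mathbf 1_{\mathcal K}(x)\,QV_{t+1}(\zeta(x)).\tag{1}$$

The *design* is an arbitrary list of sites $z_1,\dots,z_M\in\mathbb R^d$. We observe independent $y_i\sim Q(\cdot\mid z_i)$. Randomly drawn sites are covered by conditioning on them. Fix $0<\delta\le1/8$ and put $J=\lceil\log_2(1/\delta)\rceil\ge3$.

### 2.2 The Embedding Assumption

**Assumption 1.** The kernel is $k(z,w)=\int e^{i\xi\cdot(z-w)}\varsigma(\xi)\,d\xi$, where $\varsigma$ is a symmetric probability density with $\int|\xi|^{4+2\alpha}\varsigma(\xi)\,d\xi<\infty$ for some $\alpha\in(0,1]$.

This covers Gaussian kernels and Matérn kernels with $\nu>2$, for which $\varsigma(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2}$. Let $\mathscr H$ be the reproducing kernel Hilbert space of $k$, and let $k_z=k(z,\cdot)$. Let $\mathscr G=\mathbb R\oplus\mathscr H$, with the seminorm $\|c+g\|=\|g\|_{\mathscr H}$.

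Each $g\in\mathscr H$ has the form $g(w)=\int e^{i\xi\cdot w}\tilde g(\xi)\varsigma(\xi)\,d\xi$ with $\|\tilde g\|_{L^2(\varsigma)}=\|g\|$. By Cauchy–Schwarz, there is $L\ge1$ such that $\|g\|\le1$ implies

$$|g(w)-g(z)|\le2,\quad|\nabla g|\le L,\quad\|\nabla^2g\|\le L,\quad\|\nabla^2g(w)-\nabla^2g(z)\|\le L|w-z|^\alpha.\tag{2}$$

Define

$$\varrho_z(w)=\min\{1,|w-z|^2\},\qquad h_z=1/N+\varrho_z.$$

For some $c_k\in(0,1]$,

$$\|k_w-k_z\|^2\le4L^2\varrho_z(w),\qquad1-k(z,w)\ge c_k\varrho_z(w).\tag{3}$$

The first bound follows from (2). The second holds near $z$ because $\varsigma$ has nonsingular covariance. It holds elsewhere because $k_z$ is continuous, is less than one away from $z$, and vanishes at infinity.

Let $\mathcal F$ be the set of Borel functions $\mathcal X\to[0,1]$ that are constant outside $\mathcal K\cup\mathcal T$.

**Assumption 2.** For a known $R>0$, the kernel $Q$ belongs to

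$$\mathcal Q_R=\{Q:\ Qf\in\mathscr G\text{ and }\|Qf\|\le R\text{ for all }f\in\mathcal F\}.$$

Conditions of this type are common in kernel reinforcement learning [11]. Assumption 2 replaces the condition $V_t\in\mathscr H$ of [1], which fails for a continuous kernel on $\mathcal X=\mathbb R^n$ because $V_N$ is an indicator.

**Definition 1.** A possibly randomized interval $\mathcal I$, computed from the data, is *honest* if $\mathbb P_Q(r_Q\in\mathcal I)\ge1-\delta$ for all $Q\in\mathcal Q_R$. The *minimax length* is

$$\mathcal W=\inf_{\mathcal I\text{ honest}}\ \sup_{Q\in\mathcal Q_R}\mathbb E_Q|\mathcal I|.$$

### 2.3 State-Based Weights

For $z\in\mathbb R^d$, define

$$\omega(z)^2=\min\Big\{\Big\|k_z-\sum_i\beta_ik_{z_i}-a\cdot\nabla_zk_z\Big\|^2+\frac{|a|^2}N+J\sum_i\beta_i^2h_z(z_i)\Big\},\tag{4}$$

where the minimum is over $a\in\mathbb R^d$ and $\beta\in\mathbb R^M$ with $\sum_i\beta_i=1$. The problem is strictly convex. Its solution $\beta(z)$ is continuous in $z$ and is found from one linear system.

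The next lemma is an instance of the usual duality between linear estimators and moduli of continuity [7].

**Lemma 1.** Let

$$\mathcal E_z(g)=\|g\|^2+N|\nabla g(z)|^2+\frac1J\sum_i\frac{g(z_i)^2}{h_z(z_i)}.$$

Then $\omega(z)=\max\{g(z):g\in\mathscr G,\ \mathcal E_z(g)\le1\}$. Moreover, with $\beta=\beta(z)$ and $\omega=\omega(z)$, and for every $g\in\mathscr G$,

$$\Big|g(z)-\sum_i\beta_ig(z_i)\Big|\le\omega\big(\|g\|+\sqrt N|\nabla g(z)|\big),\qquad J\sum_i\beta_i^2\le N\omega^2,\qquad J\sum_i\beta_i^2\varrho_z(z_i)\le\omega^2.\tag{5}$$

*Proof.* Let $\varphi\in\mathscr H$ be the function inside the norm in (4), at the minimizer. For $g=c+g_0$ with $g_0\in\mathscr H$,

$$g(z)=\langle g_0,\varphi\rangle_{\mathscr H}+a\cdot\nabla g(z)+\sum_i\beta_ig(z_i).$$

Together with (4), this gives (5) and $g(z)\le\omega\sqrt{\mathcal E_z(g)}$. The optimality conditions are $\nabla\varphi(z)=a/N$ and $c+\varphi(z_i)=J\beta_ih_z(z_i)$, where $c$ is a Lagrange multiplier. Hence $g=c+\varphi$ satisfies $g(z)=\mathcal E_z(g)=\omega^2$, and $g/\omega$ attains the maximum. ∎

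## 3 Finite Sample Bounds

### 3.1 A Lower Bound for Every Honest Interval

**Theorem 1.** There is $c>0$, depending only on $k$ and $R$, with the following property. For every design and every $x^*\in\mathcal K\cap\mathcal T$, there is $Q_0\in\mathcal Q_R$ such that every honest interval satisfies

$$\mathbb P_{Q_0}\Big(|\mathcal I|\ge c\min\{1,N\omega(\zeta(x^*))\}\Big)\ge\frac12.$$

*Proof.* Put $z=\zeta(x^*)$, $z_0=\zeta(x_0)$ and $\theta=\min\{\omega(z),1/N\}$. Lemma 1 provides $g$ with $\mathcal E_z(g)\le1$ and $g(z)=\theta$. For $|w-z|\le1$,

$$|g(w)|\le N^{-1}+N^{-1/2}|w-z|+\tfrac L2|w-z|^2.$$

Elsewhere $|g(w)|\le N^{-1}+2$. Thus $|g|\le2Lh_z$ everywhere.

*Construction.* Let $b=\min\{1,R\}/12$ and $b'=bc_k/(4L)$. For $\tau\in[0,1]$, set

$$p_\tau=b\,(1/N+1-k_z)+\tau b'g.$$

By (3), $bc_kh_z\le p_0\le3b$, so $|b'g|\le p_0/2$. Therefore $p_0/2\le p_\tau\le3p_0/2\le1/2$ and $\|p_\tau\|\le R$.

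Choose $x^\dagger\notin\mathcal K\cup\mathcal T$. Under $Q_\tau(\cdot\mid w)$, the next state is $x^\dagger$ with probability $p_\tau(w)$. Otherwise it is $x_0$ with probability $s$ and $x^*$ with probability $1-s$, where

$$s=\begin{cases}0,&g(z_0)\ge-(N-1)\theta/4,\\ \theta/(\theta+|g(z_0)|),&\text{otherwise.}\end{cases}$$

This choice prevents the first step from cancelling the later ones, and it satisfies $s\le4/(N+3)\le4/5$. Each $Q_\tau f$ is a constant plus $p_\tau$ times a number in $[-1,1]$. Hence $Q_\tau\in\mathcal Q_R$.

*Separation.* Let $\bar p_\tau=(1-s)p_\tau(z)+sp_\tau(z_0)$. The safety probability is

$$r_\tau=(1-p_\tau(z_0))\,(1-\bar p_\tau)^{N-1}\,\big(1-s+s\mathbf 1_{\mathcal T}(x_0)\big).$$

Since $\bar p_\tau\le\frac32(b/N+12b/N)\le2/N$ and $\bar p_\tau\le1/2$, we have $r_\tau\ge e^{-4}/10$. In the first case of the definition of $s$,

$$-\frac{d}{d\tau}\log r_\tau=\frac{b'g(z_0)}{1-p_\tau(z_0)}+\frac{(N-1)b'\theta}{1-p_\tau(z)}\ge\frac{(N-1)b'\theta}2.$$

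In the second case, $\bar p_\tau$ does not depend on $\tau$, and $\frac d{d\tau}\log r_\tau\ge b'|g(z_0)|\ge(N-1)b'\theta/4$. In both cases, $|r_0-r_1|\ge cN\theta$.

*Testing.* Let $\mathbb P_\tau$ be the law of the data under $Q_\tau$. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_i\frac{b'^2g(z_i)^2}{p_1(z_i)(1-p_1(z_i))}\le\frac{4b'^2}{bc_k}\,J\le\frac J{48}.$$

For any event $A$, data processing gives $\mathbb P_0(A)\log(1/\mathbb P_1(A))\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\log2$. Take $A=\{r_1\notin\mathcal I\}$. Using $J\le\frac43\log_2(1/\delta)$ and $\delta\le1/8$, we get

$$\mathbb P_0(A)\le\frac1{36\log2}+\frac13<\frac38.$$

Also $\mathbb P_0(r_0\notin\mathcal I)\le1/8$. With $\mathbb P_0$-probability at least $1/2$, the interval therefore contains both $r_0$ and $r_1$. ∎

### 3.2 Consequences of Positivity

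The upper bound rests on two properties of $\mathcal Q_R$. The first is Glaeser's inequality [12]. The second justifies the gradient term in (4). Put

$$\kappa=\max\Big\{R^2L^2,\ 16+\frac{8RL}{1-2^{-\alpha}}\Big\}.$$

**Lemma 2.** For $Q\in\mathcal Q_R$, $f\in\mathcal F$, $u\in[0,1]$ and $z,w\in\mathbb R^d$,

$$Q(f-u)^2(w)\le2\,Q(f-u)^2(z)+\kappa\varrho_z(w),\tag{6}$$

$$|\nabla Qf(z)|^2\le\kappa\operatorname{Var}_zf.\tag{7}$$

*Proof.* The function $q=Q(f-u)^2$ is nonnegative on $\mathbb R^d$, and its Hessian is bounded by $RL$. Minimizing its quadratic upper bound gives $|\nabla q|^2\le2RLq$. Consequently $q(w)\le2q(z)+RL|w-z|^2$. Since also $q\le1$, (6) follows.

For (7), fix a unit vector $v$. For $s>0$, define

$$\Lambda_s(g)=\frac{g(z-sv)-g(z)+s\,\partial_vg(z)}{s^2}=\int_0^1(1-\tau)\,\partial_v^2g(z-\tau sv)\,d\tau.$$

By (2), $|\Lambda_1g|\le L\|g\|/2$ and $|(\Lambda_s-\Lambda_{2s})g|\le Ls^\alpha\|g\|/2$. If $g\ge0$, then

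$$\partial_vg(z)\le g(z)/s+s\Lambda_s(g).\tag{8}$$

Let $\phi\in\mathcal F$ and $\lambda>0$. Write $\phi$ as the finite sum of

$$\phi_0=\phi\mathbf 1\{\phi\le\lambda\},\qquad\phi_j=\phi\mathbf 1\{2^{j-1}\lambda<\phi\le2^j\lambda\}\quad(j\ge1).$$

Put $\psi_j=\sum_{l\ge j}2^{-l}\phi_l$, so that $\psi_j/\lambda\in\mathcal F$. Apply (8) to $Q\phi_j$ with $s=2^{-j}$ and sum by parts:

$$\begin{aligned}\partial_vQ\phi(z)&\le\sum_j2^jQ\phi_j(z)+\Lambda_1(Q\psi_0)+\sum_{j\ge1}(\Lambda_{2^{-j}}-\Lambda_{2^{1-j}})(Q\psi_j)\\&\le\lambda+\frac{2\,Q\phi^2(z)}\lambda+\frac{RL\lambda}{2(1-2^{-\alpha})}\le\frac{\kappa\lambda}{16}+\frac{2\,Q\phi^2(z)}\lambda.\end{aligned}$$

Optimizing over $\lambda$ and $v$ gives $|\nabla Q\phi(z)|^2\le\frac\kappa2Q\phi^2(z)$. Applying this to the positive and negative parts of $f-Qf(z)$ proves (7). ∎

### 3.3 A Damped Backward Recursion

Let

$$\bar\omega=\sup_{x\in\mathcal K}\omega(\zeta(x)),\qquad\epsilon=N\bar\omega,\qquad H=2NJ.$$

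Assign each observation, independently and uniformly, to one of $J$ groups and to one of $2N$ blocks within that group. Each group produces one estimate, as follows.

Let $S_1,\dots,S_{2N}$ be the blocks of the group. We construct functions $\bar V_t^j$ for $j=0,\dots,2N$. For every $j$, set $\bar V_N^j=\mathbf 1_{\mathcal T}$, and set $\bar V_t^j=0$ off $\mathcal K$ when $t<N$. For $x\in\mathcal K$ and $t<N$, start from $\bar V_t^0(x)=0$ and put

$$\bar V_t^j(x)=\Pi\Big[\bar V_t^{j-1}(x)+(1-\epsilon)H\sum_{i\in S_j}\beta_i(\zeta(x))\big(\bar V_{t+1}^{j-1}(y_i)-\bar V_t^{j-1}(x)\big)\Big].\tag{9}$$

Here $\Pi$ is the projection onto $[0,1]$, so all iterates belong to $\mathcal F$. The group's estimate is $\bar V_0^{2N}(x_0)$. Computing it requires the iterates only at $x_0$ and the $y_i$.

Equation (9) is a temporal-difference update [13]. The weights within a block need not sum to $1/H$, and the damping factor $1-\epsilon$ absorbs the resulting noise.

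**Lemma 3.** Suppose $\epsilon\le1/(6\sqrt\kappa)$. Let $\Phi_t^j(x)=\mathbb E(\bar V_t^j(x)-V_t(x))^2$. For $x\in\mathcal K$, $t<N$, $j\ge1$ and $z=\zeta(x)$,

$$\Phi_t^j(x)\le\Big(1+\frac1N\Big)^2\Big[\epsilon\,\Phi_t^{j-1}(x)+(1-\epsilon)\,Q\Phi_{t+1}^{j-1}(z)\Big]+20\kappa\epsilon^2\Big(\operatorname{Var}_zV_{t+1}+\frac1N\Big).$$

*Proof.* Let $\mathcal A$ be generated by $S_1,\dots,S_{j-1}$ and the observations in those blocks. Write $\beta=\beta(z)$ and

$$f=\bar V_{t+1}^{j-1},\qquad u=\bar V_t^{j-1}(x),\qquad D=Qf(z)-u,$$

$$e=u-V_t(x),\qquad e'=f-V_{t+1},\qquad v=\operatorname{Var}_zV_{t+1},\qquad v'=\operatorname{Var}_ze'.$$

Let $Z=H\sum_{i\in S_j}\beta_i(f(y_i)-u)$. Projection does not increase the error, so $\Phi_t^j(x)\le\mathbb E(e+(1-\epsilon)Z)^2$.

Set $\eta_i=H/(H-j+1)$ if $i\notin S_1\cup\dots\cup S_{j-1}$, and $\eta_i=0$ otherwise. The $\eta_i$ are independent, with mean $1$, variance at most $1/2$, and values in $[0,3/2]$. Given $\mathcal A$, the contributions to $Z$ from different $i$ are independent, and $\mathbb P(i\in S_j\mid\mathcal A)=\eta_i/H$.

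*Conditional variance.* We have $Q(f-u)^2(z)\le2v+2v'+D^2$. Hence (5) and (6) give

$$\operatorname{Var}(Z\mid\mathcal A)\le3NJ\sum_i\beta_i^2\,Q(f-u)^2(z_i)\le\epsilon^2\big(12v+12v'+6D^2+3\kappa/N\big).\tag{10}$$

*Conditional mean.* Define

$$G=\sum_i(\eta_i-1)\beta_i,\qquad\Xi=\Big\|\sum_i(\eta_i-1)\beta_i(k_{z_i}-k_z)\Big\|.$$

Independence, (3), (5) and $J\ge3$ yield

$$\mathbb EG^2\le\frac{\epsilon^2}{6N},\qquad\mathbb EG^4\le3\Big(\sum_i\beta_i^2\Big)^2\le\frac{\epsilon^4}{3N^2},\qquad\mathbb E\,\Xi^2\le L^2\bar\omega^2.\tag{11}$$

Now $\mathbb E(Z\mid\mathcal A)=D+DG+\mathsf b$, where $\mathsf b=\sum_i\eta_i\beta_i(Qf(z_i)-Qf(z))$. Write $\eta_i=1+(\eta_i-1)$ and use (5) and (7). This gives, for every outcome,

$$|\mathsf b|\le R\bar\omega+\bar\omega\sqrt{\kappa N}\,(\sqrt v+\sqrt{v'})+R\,\Xi.$$

Consequently,

$$2N\,\mathbb E\mathsf b^2\le8\kappa\epsilon^2(v+\mathbb Ev')+16\kappa\epsilon^2/N.\tag{12}$$

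*Damping.* Put

$$m=e+(1-\epsilon)D=\epsilon e+(1-\epsilon)Qe'(z),\qquad W=\epsilon e^2+(1-\epsilon)Qe'^2(z).$$

Since $D=Qe'(z)-e$ and $\epsilon\le1/2$,

$$m^2=W-(1-\epsilon)v'-\epsilon(1-\epsilon)D^2\le W-v'/2-\epsilon D^2/2.$$

Also $|m|\le1$ and $|D|\le1$. Two applications of $2ab\le a^2+b^2$ give

$$2|mDG|\le\frac{\epsilon D^2}4+\frac{4|m|G^2}\epsilon\le\frac{\epsilon D^2}4+\frac{m^2}N+\frac{4NG^4}{\epsilon^2}.$$

Combining the last two displays with (11),

$$\mathbb E(|m|+|DG|)^2\le\mathbb E\Big[\Big(1+\frac1N\Big)W-\frac{v'}2-\frac{\epsilon D^2}4\Big]+\frac{3\epsilon^2}{2N}.\tag{13}$$

No independence between $G$ and the iterates has been used.

*Conclusion.* We have

$$\mathbb E\big[(e+(1-\epsilon)Z)^2\mid\mathcal A\big]\le\Big(1+\frac1N\Big)(|m|+|DG|)^2+2N\mathsf b^2+\operatorname{Var}(Z\mid\mathcal A).$$

Insert (10), (12) and (13), and recall that $\kappa\ge16$:

$$\Phi_t^j(x)\le\Big(1+\frac1N\Big)^2\mathbb EW+\Big(9\kappa\epsilon^2-\frac12\Big)\mathbb Ev'+\Big(6\epsilon^2-\frac\epsilon4\Big)\mathbb ED^2+20\kappa\epsilon^2\Big(v+\frac1N\Big).$$

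Both middle coefficients are nonpositive, which proves the lemma. ∎

**Lemma 4.** If $\epsilon\le1/(6\sqrt\kappa)$, then $\mathbb E(\bar V_0^{2N}(x_0)-r_Q)^2\le53^2\kappa\epsilon^2$.

*Proof.* Let $\Psi_t=V_t(1-V_t)+(N-t)/N$, which takes values in $[0,5/4]$. For $x\in\mathcal K$ and $z=\zeta(x)$,

$$\Psi_t(x)-Q\Psi_{t+1}(z)=\operatorname{Var}_zV_{t+1}+1/N.$$

We claim that

$$\Phi_t^j\le(1+1/N)^{2j}\Big[40\kappa\epsilon^2\Psi_t+\mathbb P\big(\mathrm{Bin}(j,1-\epsilon)<N-t\big)\Big].$$

This is immediate for $j=0$, for $t=N$, and off $\mathcal K$. The induction step follows from Lemma 3, the identity for $\Psi_t$, the bound $1-\epsilon\ge1/2$, and the recursion for binomial probabilities.

At $j=2N$ and $t=0$, the binomial event requires at least $N+1$ failures. Markov's inequality, applied to the number of pairs of failures, bounds its probability by $\binom{2N}2\epsilon^2/\binom{N+1}2\le4\epsilon^2$. Hence $\Phi_0^{2N}\le e^4(50\kappa+4)\epsilon^2\le53^2\kappa\epsilon^2$. ∎

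### 3.4 The Optimal Bound on the Safety Probability

Let $\hat r$ be a median of the $J$ estimates. The groups are dependent, because they partition a fixed design. To apply the usual median argument, we use the permanent inequality of Carlen, Lieb and Loss [14]. It states that, for a uniform random permutation $\sigma$ of $\{1,\dots,J\}$ and nonnegative functions $f_q$,

$$\mathbb E\prod_qf_q(\sigma(q))\le\prod_q\big(\mathbb Ef_q(\sigma(q))^2\big)^{1/2}.\tag{14}$$

**Theorem 2.** Let $B=850\sqrt\kappa\,N\bar\omega$. If $B<1$, then $[\hat r-B,\hat r+B]$ is honest.

*Proof.* Say that a group fails if its error exceeds $B$. By Lemma 4, this has probability at most $1/256$.

Let $\gamma_i$ be the group of observation $i$. Given all the $\gamma_i$, the groups fail independently. The conditional failure probability $F_q$ of group $q$ depends only on $(\mathbf 1\{\gamma_i=q\})_i$.

Represent $\gamma_i$ as $\sigma_i^{-1}(1)$ for independent uniform permutations $\sigma_i$. Then $F_q$ depends only on $(\sigma_i(q))_i$. Applying (14) to $\sigma_1,\dots,\sigma_M$ in turn gives, for any set $S$ of groups,

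$$\mathbb E\prod_{q\in S}F_q\le\prod_{q\in S}(\mathbb EF_q^2)^{1/2}\le16^{-|S|}.$$

The median fails only if at least $J/2$ groups fail. This has probability at most $2^J16^{-J/2}\le\delta$. ∎

Since $[0,1]$ is always honest, Theorems 1 and 2 give the main result.

**Theorem 3.** Under Assumptions 1 and 2, there are $c,C>0$, depending only on $k$ and $R$, such that for every design, $x_0\in\mathcal K$, $N\ge2$ and $\delta\le1/8$,

$$c\min\Big\{1,\ N\sup_{x\in\mathcal K\cap\mathcal T}\omega(\zeta(x))\Big\}\le\mathcal W\le C\min\Big\{1,\ N\sup_{x\in\mathcal K}\omega(\zeta(x))\Big\}.$$

In particular, the bounds match whenever $\mathcal K\subseteq\mathcal T$.

**Remark 1 (Localization).** Shorter intervals are available for systems that remain in a well-sampled Borel set $\mathcal K'\subseteq\mathcal K$ containing $x_0$. Let $V^-$ and $V^+$ satisfy (1) on $\mathcal K'$ and, for $t<N$, equal $0$ and $\mathbf 1_{\mathcal K}$ respectively off $\mathcal K'$. Then $V^-\le V\le V^+$.

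Run (9) on $\mathcal K'$ only, holding the iterates at these known values elsewhere and taking the supremum in $\bar\omega$ over $\mathcal K'$. The proofs are unchanged. If $B<1$, then with probability at least $1-2\delta$ the interval $[\hat r^--B,\hat r^++B]$ contains $r_Q$. On that event, its length is at most $4B$ plus the probability that the first exit from $\mathcal K'$ occurs before time $N$ and lands in $\mathcal K$.

## 4 Kernel and Sample Selection

We now take $\mathcal X=\mathbb R^d$ and $\zeta(x)=x$. Assume that $\mathcal K\subseteq[-1,1]^d$ and that $\mathcal K\cap\mathcal T$ has positive volume. Put $\bar M=M/J$ and $\square_s=[-s,s]^d$, and define

$$I(s)=\int_{\square_s}\frac{dw}{1/N+|w|_\infty^2}.$$

For $t\ge1$ we have $I(ts)\le t^dI(s)$. For $s\le1$ we have $s^d\le I(s)\le2^dNs^d$. Direct integration gives $I(s)\asymp Ns^d$ when $Ns^2\le1$, and otherwise

$$I(s)\asymp\begin{cases}\sqrt N,&d=1,\\ \log(1+Ns^2),&d=2,\\ s^{d-2},&d\ge3.\end{cases}\tag{15}$$

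Constants in this section may also depend on $d$, on the volume of $\mathcal K\cap\mathcal T$, and on the parameters $\rho_0$ and $A$ introduced below. They never depend on $N$, $M$ or $\delta$.

### 4.1 A Bound for Every Smooth Kernel

**Corollary 1.** For every kernel satisfying Assumption 1 and every design,

$$\mathcal W\ge c\min\{1,\ \Gamma_d(N)/\sqrt{\bar M}\},$$

where $\Gamma_1(N)=N^{3/4}$, $\Gamma_2(N)=N/\sqrt{\log N}$, and $\Gamma_d(N)=N$ for $d\ge3$.

*Proof.* Take $g\equiv1$ in Lemma 1. The average of $\mathcal E_x(1)=J^{-1}\sum_i1/h_x(z_i)$ over $x\in\mathcal K\cap\mathcal T$ is at most $C\bar MI(1)$. Some such $x$ therefore has $\omega(x)^{-2}\le C\bar MI(1)$. Apply Theorem 3 and (15). ∎

Thus, in dimension three or more, the factor $N$ proposed in [1] cannot be avoided by any placement of the sites.

### 4.2 Gaussian and Matérn Kernels

Fix $\rho_0\in(0,1]$ and $A\ge1$, and put $\Delta=\bar M^{-1/(d+2)}$. A design in $\square_{1+\rho_0}$ is *regular* if every axis-parallel subcube of side $s\ge\Delta$ contains between $Ms^d/A$ and $AMs^d$ sites. By a Chernoff bound on a grid, independent sites from a density bounded above and below are regular, for suitable $A$, with probability tending to one.

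Define the resolution $\ell$ as follows.

- For the Gaussian kernel $e^{-|z-w|^2/2\sigma^2}$, let $\ell=\log\log\bar M/\log\bar M$.
- For a Matérn kernel with $\nu>2$, let $\ell$ solve $\bar M\ell^{2\nu}I(\ell)=1$.

**Theorem 4.** For these kernels, all $N\ge2$ and all $\bar M$ above a constant, every regular design satisfies

$$\mathcal W\asymp\min\Big\{1,\ \frac N{\sqrt{\bar MI(\ell)}}\Big\}.$$

The lower bound holds for every design in $\square_{1+\rho_0}$.

*Proof.* With $T_n$ the Chebyshev polynomials, put

$$\chi_m(w)=\prod_{j=1}^d\Big(\frac{T_{2m+1}(w_j)}{(2m+1)w_j}\Big)^{2d+2}.$$

This even polynomial has degree at most $Cm$, absolute coefficient sum at most $C^m$, and $\chi_m(0)=1$. On $\square_1$, it satisfies $|\chi_m(w)|\le\min\{1,C(1+m|w|_\infty)^{-d-1}\}$.

*Step 1: the lower bound.* We construct an even $g$ with $g(0)=1$ such that

$$\|g\|^2\le C\bar MI(\ell),\qquad|g(w)|\le C(1+|w|_\infty/\ell)^{-d-1}\ \text{ on }\square_3.$$

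For the Matérn kernel, take a smooth bump rescaled to width $\ell$. Its squared norm is at most $C\ell^{-2\nu}$.

For the Gaussian kernel, take $g(w)=\chi_m(w/3)e^{-|w|^2/2\sigma^2}$ with $m=\lfloor c/\ell\rfloor$. The functions $w^\gamma e^{-|w|^2/2\sigma^2}/(\sigma^{|\gamma|}\sqrt{\gamma!})$, indexed by multi-indices $\gamma$, are orthonormal in $\mathscr H$ [15]. For small $c$, this gives $\|g\|^2\le(Cm)^{Cm}\le\bar M^{1/2}\le\bar MI(\ell)$.

Summing over dyadic shells, the average of $\mathcal E_x(g(\cdot-x))$ over $x\in\mathcal K\cap\mathcal T$ is at most

$$\|g\|^2+C\bar M\sum_{j\ge0}2^{-2(d+1)j}I(2^j\ell)\le C\bar MI(\ell).$$

Lemma 1 and Theorem 3 now give the lower bound.

*Step 2: polynomial approximation.* For the upper bound, we may assume $\bar MI(\ell)\ge C_0N^2$ with $C_0$ large, since otherwise $\mathcal W\le1$ suffices. In particular, $N\le\bar M$.

Fix $x\in\mathcal K$ and $g$ with $\mathcal E_x(g)\le1$. We choose $m$, $\rho$ and a polynomial $p$ of degree at most $m$ such that

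$$\sup_{w\in\square_\rho}|g(x+w)-p(w)|\le b,\qquad m^db^2\le\frac C{\bar MI(\ell)}.\tag{16}$$

For the Gaussian kernel, take $\rho=\rho_0$ and $m=\lceil3/\ell\rceil$. Directional derivatives of $g$ of order $j\ge1$ are at most $C^j\sqrt{j!}$. The Taylor polynomial therefore gives $b=C^m/\sqrt{m!}$, so $m^db^2\le\bar M^{-3+o(1)}$. As $I(\ell)\le2^d\bar M$, (16) follows.

For the Matérn kernel, take $m=\lceil\nu\rceil$ and $\rho=m\ell$. Split the Fourier representation of $g$ at $|\xi|=1/\rho$. By Cauchy–Schwarz, the high-frequency part is at most $C\rho^\nu$. The derivatives of order $m+1$ of the remaining part are at most $C\rho^{\nu-m-1}$. Its Taylor polynomial gives (16) with $b=C\rho^\nu$.

Put $r=\rho/m$, so that $r\asymp\ell$. In both cases, as $\bar M\to\infty$, we have $\rho\le\rho_0$ and $\rho/(m^2\Delta)\to\infty$, uniformly in $N$. This is clear for the Gaussian kernel. For the Matérn kernel, our assumption gives $N\le\ell^{-\nu}$, and the bounds on $I$ then give

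$$c\bar M^{-1/(\nu+d)}\le\ell\le\bar M^{-1/(2\nu+d)}.$$

Both claims follow because $\nu>2$.

*Step 3: comparison of sums and integrals.* Let $\mu$ place mass $1/J$ at each $z_i-x$. Put $\bar h(w)=1/N+|w|_\infty^2$ and

$$S(t)=\int_{\square_t}\frac{d\mu}{\bar h}=\int_0^\infty\mu(\square_{\min\{s,t\}})\,\frac{2s\,ds}{(1/N+s^2)^2}.$$

The same formula with Lebesgue measure gives $I(t)$. Let $\Delta\le t\le\rho_0$. By regularity, the contributions of $s\ge\Delta$ to $S(t)$ and to $\bar MI(t)$ are comparable. The contributions of $s<\Delta$ are at most $C\bar M\Delta^{d+2}N^2=CN^2$. For $C_0$ large, it follows that

$$S(t)\asymp\bar MI(t),\qquad r\le t\le\rho_0.\tag{17}$$

*Step 4: a weighted polynomial inequality.* We show that

$$p(0)^2S(r)\le C\,Y,\qquad\text{where }Y=\int_{\square_\rho}\frac{p^2}{\bar h}\,d\mu.\tag{18}$$

We may assume $p(0)=1$. Let $P(w)=p(w)\chi_m(w/\rho)$, and let $|P|$ attain its maximum $\Lambda\ge1$ on $\square_\rho$ at $w^*$. Put $\Theta=1+|w^*|_\infty/r$, so that $\Theta\le2m$.

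Bernstein's inequality for polynomials gives $|\nabla P|\le C\Lambda/r$ on $\square_{3\rho/4}$. Markov's inequality gives $|\nabla P|\le Cm\Lambda/r$ on $\square_\rho$. By the first bound, $|p|\ge1/2$ on $\square_{cr/\Lambda}$. Hence $S(cr/\Lambda)\le4Y$.

There is also a cube in $\square_\rho$, of side $cr/\Theta\ge\Delta$ and containing $w^*$, on which $|P|\ge\Lambda/2$. To see this, use the first bound if $|w^*|_\infty\le\rho/2$, and otherwise use the second with $\Theta\ge m/2$. On this cube,

$$|p|\ge c\Lambda\Theta^{d+1},\qquad\bar h\le C\Theta^2(1/N+r^2).$$

Regularity therefore gives $Y\ge c\Lambda^2\bar Mr^d/(1/N+r^2)$. Finally,

$$S(r)-S(cr/\Lambda)\le\frac{\mu(\square_r)}{1/N+(cr/\Lambda)^2}\le\frac{C\Lambda^2\bar Mr^d}{1/N+r^2}\le CY,$$

which proves (18).

*Step 5: conclusion.* For the polynomial in (16), the condition $\mathcal E_x(g)\le1$ gives $Y\le C(1+b^2S(\rho))$. By (17), $S(\rho)\le Cm^dS(r)$. Thus

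$$g(x)^2\le2p(0)^2+2b^2\le C\Big(\frac1{S(r)}+m^db^2\Big)\le\frac C{\bar MI(\ell)}.$$

Lemma 1 and Theorem 3 complete the proof. ∎

A fixed small length thus corresponds to $\bar MI(\ell)\asymp N^2$. At that sample size, $\ell\asymp\log\log N/\log N$ for the Gaussian kernel and $\ell\asymp N^{-1/\nu}$ for the Matérn kernel. Substituting into (15) gives the table in Section 1.

## 5 Examples

Throughout this section, $\zeta(x)=x$.

### 5.1 Stochastic Chain of Integrators

The first example in [1] has the dynamics $x_{t+1}=Fx_t+w_t$, where

$$F=\begin{bmatrix}1&0.25\\0&1\end{bmatrix},\qquad w_t\sim\mathcal N(0,0.01I).$$

It uses $\mathcal K=\mathcal T=[-1,1]^2$, a Gaussian kernel with $\sigma=0.1$, and uniform sites in $[-1.1,1.1]^2$.

This system satisfies Assumption 2 for some $R$. Each $f\in\mathcal F$ is a constant plus a function $f_0$ with $\|f_0\|_{L^2}\le2$. Since $\|F\|^2<2$,

$$\|Qf\|^2=C\int|\hat f_0(F^{-\top}\xi)|^2\,e^{-0.01|F^{-\top}\xi|^2+0.005|\xi|^2}\,d\xi\le C'.$$

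Theorem 2 therefore applies to it. By Theorem 4, a fixed accuracy over the whole class $\mathcal Q_R$ costs order $N^2/\log N$ transitions.

### 5.2 A Finite Safe Set

Suppose $\mathcal K$ is finite and each of its points carries $M/|\mathcal K|$ sites. In (4), take $a=0$ and equal weights on the sites at the query point. This gives

$$N\bar\omega\le\sqrt{N|\mathcal K|J/M}.$$

Theorem 3 thus recovers the finite-state rate of [3], with a sample size linear in $N$.

### 5.3 Observations Concentrated at the Initial State

Suppose all sites equal $x_0$. For a fixed ridge parameter $\lambda$, the weights of [1] at $x_0$ equal $1/(M(1+\lambda))$, so $NB(x_0)=O(N/\sqrt M)$.

Now let $x^*\ne x_0$ lie in $\mathcal K\cap\mathcal T$. The function $g=k_{x^*}-k(x^*,x_0)$ has $\mathcal E_{x^*}(g)=1$, so

$$\omega(x^*)\ge1-k(x^*,x_0)>0$$

for every $M$. By Theorem 1, the minimax length does not tend to zero, even for $N=2$. Hence $NB(x_0)$ is not a valid bound over $\mathcal Q_R$. A valid bound must account for the states that the system can visit, as in Theorem 3 or Remark 1.

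## 6 Conclusion

For smooth stationary kernels, non-adaptive designs and $\mathcal K\subseteq\mathcal T$, the quadratic program (4) determines the minimax length of a confidence interval for the safety probability, up to constants. The saving in the horizon that is available on finite state spaces weakens in dimensions one and two. From dimension three onward, the worst-case error grows at least linearly in the horizon until it reaches constant order.

We have not optimized the constants or their dependence on $R$. The systems in the lower bound have atomic transition laws, so further assumptions on the disturbance may permit shorter intervals.
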